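# Distribution-free efficiency of Bayesian Student-$t$ linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of replacing normal errors by Student-$t$ errors in linear regression is usually measured at the normal model. We measure it over all error densities with finite variance, including skewed and multimodal ones. With $\gamma$ fixed degrees of freedom, the worst-case asymptotic efficiency relative to least squares is exactly $\{(\gamma-1)/(\gamma+1)\}^2$, which is 36% for the common choice $\gamma=4$. With a prior distribution on $\gamma\in[1,\infty)$, the efficiency exceeds 99.8% for every error density, and this number cannot be replaced by 99.9%. For non-normal scale mixtures of normals, it exceeds 100%. We also determine the worst-case coverage of credible intervals when $\gamma$ is fixed.

## 1 Introduction

Consider responses $y_1,\dots,y_n\in\mathbb R$ and covariate vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, analysed with the Bayesian model

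$$Y_i=\mu+\mathbf x_i^T\boldsymbol\beta+\sigma e_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\mu$ is an intercept, $\boldsymbol\beta$ is the vector of slopes and $\sigma>0$ is a scale parameter. The $e_i$ are independent, with the Student probability density function (PDF) $f_\gamma$ on $\gamma$ degrees of freedom. We write $f_\infty$ for the standard normal PDF. Model (1) is the usual robust substitute for normal linear regression (West, 1984; Lange et al., 1989). The user either fixes $\gamma$ or gives it a prior distribution (Geweke, 1993; Fonseca et al., 2008).

Gagnon and Hayashi (2023) quantified what is gained and lost when $\gamma$ is fixed. The posterior distribution has a limit as outliers move away, provided that their proportion is below roughly $1/(\gamma+1)$. In exchange, under normal errors, the asymptotic variance of the posterior mean is that of ordinary least squares (OLS) multiplied by a factor $\phi(\gamma)>1$. The factor is close to $1.1$ for $\gamma=4$, the value that they recommend. A user who doubts normality, however, needs the price under the actual error distribution, which is unknown. How large can it be?

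For rank procedures, this question has two classical answers. The efficiency of Wilcoxon's procedure relative to its normal-theory competitor is never below 86.4% (Hodges and Lehmann, 1956), and that of the normal-scores procedure is never below 100% (Chernoff and Savage, 1958). Guarantees also exist for methods that estimate the score function or choose a loss to minimize the asymptotic variance (Bickel, 1982; Feng et al., 2024). These arguments do not apply to (1). Its posterior distribution selects $\sigma$ and $\gamma$ by minimizing a Kullback–Leibler divergence, which need not lead to a small variance when the model is wrong.

Earlier work on (1) includes consistency results under misspecification (Newey and Steigerwald, 1997; Fiorentini and Sentana, 2019), a comparison with the normal model within the Student family (Hjort, 1994), and simulations in which estimating $\gamma$ performs well (Ng et al., 2026). We know of no efficiency bound for (1) that covers arbitrary error distributions.

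In Section 2, we obtain the large-sample behaviour of the posterior distribution of $\boldsymbol\beta$ under a general error PDF. This defines the efficiency and the coverage that we then study.

In Section 3, $\gamma$ is fixed. We find the least favourable errors among normal scale mixtures, among symmetric unimodal distributions and among all distributions. The factor $\phi(\gamma)$ is the worst case in the first class, but the price can be much higher in the other two.

Section 4 contains the main result. When $\gamma$ has a prior distribution on $[1,\infty)$, the loss of efficiency is below 0.2% for every error distribution, whereas the gain can be arbitrarily large. All proofs are in Appendix A.

## 2 Asymptotic normality

We assume that the data are generated as $Y_i=\mathbf X_i^T\boldsymbol\beta_0+\varepsilon_i$, where the pairs $(\mathbf X_i,\varepsilon_i)$ are independent copies of $(\mathbf X,\varepsilon)$. The vector $\mathbf X$ has a PDF and a finite covariance matrix $\boldsymbol\Sigma$. The error $\varepsilon$ is independent of $\mathbf X$ and has a PDF $g$ with finite variance. It includes the true intercept, so it need not be centred. The OLS estimator of the slopes then has asymptotic covariance matrix $\operatorname{Var}(\varepsilon)\boldsymbol\Sigma^{-1}$.

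The prior density of $(\mu,\boldsymbol\beta,\sigma)$ is continuous, strictly positive and bounded by $C\max(1,1/\sigma)$ for some $C>0$. It may be improper. Independently, $\gamma$ has a proper prior distribution whose support in $[1,\infty]$ is an interval $\Gamma$. A fixed $\gamma$ corresponds to a single point. A positive prior density on $[\gamma_0,\infty)$, such as a truncated gamma density, corresponds to $\Gamma=[\gamma_0,\infty]$.

Write $\boldsymbol\eta=(\mu,\sigma,\gamma)$. A *pseudo-true value* $\boldsymbol\eta^*=(\mu^*,\sigma^*,\gamma^*)$ is a minimizer over $\mathbb R\times(0,\infty)\times\Gamma$ of

$$K(\boldsymbol\eta):=-\mathbb E\log\left[\frac1\sigma f_\gamma\left(\frac{\varepsilon-\mu}{\sigma}\right)\right].$$

The score function is

$$\psi_{\boldsymbol\eta}(e):=\frac{(1+1/\gamma)(e-\mu)}{\sigma^2+(e-\mu)^2/\gamma}.$$

At a pseudo-true value, we set $M:=\mathbb E[\psi'_{\boldsymbol\eta^*}(\varepsilon)]$, $I:=\mathbb E[\psi_{\boldsymbol\eta^*}(\varepsilon)^2]$ and

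$$\mathrm{ARE}:=\operatorname{Var}(\varepsilon)\,\frac{M^2}{I},\qquad \rho:=\frac IM. \tag{2}$$

**Theorem 1.** *A pseudo-true value exists, and $M>0$ at every such value. Suppose that it is unique, and let $\hat{\boldsymbol\beta}_n$ be the posterior mean of $\boldsymbol\beta$. As $n\to\infty$,*

**(a)** *$\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)$ converges in distribution to $\mathcal N(\mathbf 0,IM^{-2}\boldsymbol\Sigma^{-1})$;*

**(b)** *the total variation distance between the marginal posterior distribution of $\boldsymbol\beta$ and $\mathcal N(\hat{\boldsymbol\beta}_n,(nM\boldsymbol\Sigma)^{-1})$ converges to $0$ in probability;*

**(c)** *the coverage of the equal-tailed credible interval of level $1-\alpha$ for any non-zero linear combination of the slopes converges to $2\Phi(\Phi^{-1}(1-\alpha/2)/\sqrt\rho)-1$, where $\Phi$ is the standard normal distribution function.*

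Thus ARE is the asymptotic relative efficiency of the posterior mean with respect to OLS, and $\rho$ is the ratio of the sampling variance to the posterior variance. Theorem 1 is of the same type as results of Bunke and Milhaud (1998) and Kleijn and van der Vaart (2012). We prove it directly because $\gamma^*$ may be a boundary point of $\Gamma$, including $\infty$.

Uniqueness is a mild requirement. It always holds for fixed $\gamma>1$ (Dudley et al., 2009). In general, mixing $g$ with an arbitrarily small amount of the PDF indexed by $\boldsymbol\eta^*$ makes $\boldsymbol\eta^*$ the only minimizer. The bounds in the next two sections hold at every pseudo-true value, unique or not.

## 3 Fixed degrees of freedom

Let $\zeta$ have a PDF $g_1$ that is symmetric about $0$. We call $g$ a *scale mixture* of $g_1$ if, up to a translation, $\varepsilon$ is distributed as $S\zeta$ with $S>0$ independent of $\zeta$.

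**Theorem 2.** *Let $\Gamma=\{\gamma\}$ with $1\le\gamma<\infty$, and let $\kappa:=(\gamma-1)/(\gamma+1)$.*

**(a)** *Over all $g$, the infimum of $\mathrm{ARE}$ is $\kappa^2$ and the supremum of $\rho$ is $1/\kappa$.*

**(b)** *Suppose that $\log|\zeta|$ has a log-concave PDF. Among the scale mixtures of $g_1$, the PDF $g_1$ itself minimizes $\mathrm{ARE}$ and maximizes $\rho$.*

Result (b) applies to the normal PDF, so $1/\phi(\gamma)$ is a sharp lower bound on the efficiency over all normal scale mixtures. It also applies to the uniform PDF, whose scale mixtures are the symmetric unimodal PDFs by Khinchine's theorem. Table 1 gives the values for $\gamma=4$, together with the bounds of Section 4.

**Table 1.** Worst-case efficiency, and worst-case coverage of 95% credible intervals.

| Errors | ARE, $\gamma=4$ | Coverage, $\gamma=4$ | ARE, $\Gamma=[1,\infty]$ |
|---|---|---|---|
| Normal scale mixtures | 0.89 | 0.94 | 1 |
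| Symmetric unimodal | 0.61 | 0.91 | at least 0.998 |
| Arbitrary | 0.36 | 0.87 | in $[0.998,0.999)$ |

Result (a) expresses the trade-off between robustness and efficiency in one formula. If $\delta=1/(\gamma+1)$ is the limiting proportion of outliers allowed by Gagnon and Hayashi (2023), the guaranteed efficiency is $(1-2\delta)^2$. Bickel (1965) found the same expression for the $\delta$-trimmed mean under symmetric errors.

## 4 Unknown degrees of freedom

We now let the data choose $\gamma$. It is not evident that this helps. A small amount of contamination can lower $\gamma^*$ while the bulk of the errors keeps a shape that is unfavourable in Theorem 2. The next result shows that any feature of $g$ that lowers $\gamma^*$ harms OLS by almost enough, or more than enough, to compensate.

**Theorem 3.** *Let $\Gamma=[\gamma_0,\infty]$ with $1\le\gamma_0<\infty$.*

**(a)** *For every $g$,*
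$$\mathrm{ARE}>0.998.$$
*Moreover, $\mathrm{ARE}>1$ if $\gamma^*\le18$, and $\mathrm{ARE}=1$ if $\gamma^*=\infty$.*

**(b)** *If $g$ is a scale mixture of normals, then $\mathrm{ARE}\ge1$, with equality if and only if $g$ is normal.*

**(c)** *For $\gamma_0=1$, there is a symmetric $g$ with a unique pseudo-true value and $\mathrm{ARE}<0.999$.*

Result (a) needs no symmetry, no unimodality and no moment beyond the variance that OLS itself requires. There is no corresponding upper bound. If $g=f_\gamma$ with $\gamma\in\Gamma$ and $\gamma>2$, then $\mathrm{ARE}=\gamma(\gamma+1)/\{(\gamma-2)(\gamma+3)\}$, which diverges as $\gamma\downarrow2$.

Result (b) is an exact analogue of the Chernoff–Savage theorem for a class that contains the Laplace, logistic and scale-contaminated normal distributions. Result (c) shows that this analogue narrowly fails in general. Results (a) and (c) determine the first three decimals of the worst-case efficiency; we do not determine its exact value.

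Large values of $\gamma$ must be allowed. The proof of (a) applies to any interval $\Gamma$ as long as $\gamma^*$ is not a finite upper endpoint of $\Gamma$. At such an endpoint, Theorem 2 applies instead. With $\Gamma=[1,30]$, for example, the guarantee drops to $(29/31)^2\approx0.875$. The lower endpoint controls calibration, since Theorem 2 gives $\rho\le(\gamma_0+1)/(\gamma_0-1)$. A positive prior density on $[4,\infty)$ therefore guarantees both 99.8% efficiency and 87% coverage of 95% intervals.

These guarantees concern the slopes, for a fixed $g$ as $n\to\infty$. They do not cover errors that depend on the covariates, or prior distributions that give mass to $\gamma<1$.

## A Proofs

If $\gamma^*=\infty$, then $\mu^*$ and $\sigma^*$ are the mean and standard deviation of $\varepsilon$. In that case $M=I=1/\operatorname{Var}(\varepsilon)$ and $\mathrm{ARE}=\rho=1$.

For $1\le\gamma<\infty$, we use the notation

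$$\delta:=\frac1{\gamma+1},\quad \kappa:=1-2\delta,\quad \tau:=\sigma\sqrt\gamma,\quad U:=\frac{\varepsilon-\mu}{\tau},\quad W:=\frac1{1+U^2},\quad V:=\frac W{1-\delta}.$$

With $\mathrm B$ the beta function,

$$K=\log\tau+\log\mathrm B(\gamma/2,1/2)-\frac{\gamma+1}2\,\mathbb E\log W. \tag{3}$$

The derivatives of $\log W$ in $\mu$ and $\log\tau$ are bounded in $\varepsilon$, locally uniformly in the parameters. We may thus differentiate under the expectation, and a pseudo-true value satisfies

$$\mathbb E[UV]=0,\qquad \mathbb E[V]=1. \tag{4}$$

Our first lemma reduces the problem to two measures of the dispersion of $V$,

$$q:=\gamma\,\mathbb E[(V-1)^2],\qquad r:=\gamma\,\mathbb E[(V-1)^2/V].$$

We also write $z:=1-q$ and $m:=1-2\delta z=\kappa+2\delta q$.

**Lemma 1.** *Let $\varepsilon$ have finite variance, with or without a PDF. Suppose that (4) holds and that $|U|$ is not almost surely constant. Then $0<q<1$, $M>0$, $\rho=z/m$ and*

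$$\mathrm{ARE}\ge L(q,r):=\frac{(1-\delta+r)\,m^2}{z(1-\delta z)}=\frac{4\delta(1-\delta+r)}{m^{-2}-1}. \tag{5}$$

*If also $\mathbb E[U]=0$, then*

$$\mathrm{ARE}=L_0(q,r):=\left(1+\frac r{1-\delta}\right)\frac{m^2}{z}. \tag{6}$$

*On $[0,1)\times[0,\infty)$, both functions increase in each argument, and $L_0\ge L$.*

*Proof of Lemma 1.* By (4), $\mathbb E[V^2]=1+q/\gamma$ and $\mathbb E[1/V]=1+r/\gamma$. Since $U^2W=1-W$ and $1/\gamma=\delta/(1-\delta)$,

$$\mathbb E[W(1-W)]=\delta(1-\delta)z,\qquad \mathbb E[W(2W-1)]=(1-\delta)m,\qquad \mathbb E[U^2]=\frac{\delta(1-\delta+r)}{(1-\delta)^2}. \tag{7}$$

The first identity gives $q<1$. We have $q>0$ because $V$ is not constant, and hence $m>0$.

Now $\psi_{\boldsymbol\eta}(\varepsilon)=UW/(\delta\tau)$ and $\psi'_{\boldsymbol\eta}(\varepsilon)=W(2W-1)/(\delta\tau^2)$. Thus $I=z/\sigma^2$ and $M=m/\sigma^2$, which gives $\rho=z/m$ and

$$\mathrm{ARE}=\gamma\operatorname{Var}(U)\frac{m^2}z=\frac{\operatorname{Var}(U)}{\mathbb E[U^2]}\,L_0(q,r).$$

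This proves (6). In general, (4) and the Cauchy–Schwarz inequality give

$$(\mathbb E U)^2=\left(\mathbb E\left[U\left(1-\frac V{\mathbb E[V^2]}\right)\right]\right)^2\le\mathbb E[U^2]\left(1-\frac1{\mathbb E[V^2]}\right).$$

Therefore $\operatorname{Var}(U)/\mathbb E[U^2]\ge1/\mathbb E[V^2]=(1-\delta)/(1-\delta z)$, which proves the inequality in (5). The second form of $L$ follows from $1-m^2=4\delta z(1-\delta z)$. The last assertion can be read from the formulas. ∎

*Proof of Theorem 1.* After an affine change of parameters, which preserves the assumptions on the prior, we may take $\boldsymbol\beta_0=\mathbf 0$ and $\mathbb E\mathbf X=\mathbf 0$. Let $K_n(\boldsymbol\beta,\boldsymbol\eta)$ be the negative log-likelihood divided by $n$. Its expectation is

$$\bar K(\boldsymbol\beta,\boldsymbol\eta)=\mathbb E[K(\mu+\mathbf X^T\boldsymbol\beta,\sigma,\gamma)].$$

For all $\gamma\in[1,\infty]$, we have $\exp(-2-e^2)\le f_\gamma(e)\le(1+e^2)^{-1}$. Hence $\bar K$ is continuous and, almost surely, $K_n\to\bar K$ uniformly on compact sets.

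We first control the tails. Let $N:=(1+\mu^2+\|\boldsymbol\beta\|^2)^{1/2}$. There is $c>0$ such that

$$\mathbb P(|\varepsilon-\mu-\mathbf X^T\boldsymbol\beta|\le cN)\le1/5\quad\text{for all }(\mu,\boldsymbol\beta).$$

Otherwise, by compactness of the unit sphere, a non-zero affine function of $(\varepsilon,\mathbf X)$ would vanish with positive probability. Slabs form a Vapnik–Chervonenkis (VC) class. Almost surely, for all large $n$ and all $(\mu,\boldsymbol\beta)$, at least three quarters of the absolute residuals therefore exceed $cN$. It follows that

$$K_n\ge\log\sigma+\frac34\log\left(1+\frac{c^2N^2}{\sigma^2}\right)\ge\Psi:=\log(cN)+\frac12\left|\log\frac\sigma{cN}\right|.$$

The same bound holds for $\bar K$. As $\Psi$ has compact sublevel sets, a pseudo-true value exists, and Lemma 1 gives $M>0$. If it is unique, then $(\mathbf 0,\boldsymbol\eta^*)$ is the unique minimizer of $\bar K$.

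Fix a neighbourhood $\mathcal U$ of this minimizer. There is $d>0$ such that, almost surely for large $n$, $K_n\ge K(\boldsymbol\eta^*)+2d$ outside $\mathcal U$ and $K_n\le K(\boldsymbol\eta^*)+d$ on a smaller neighbourhood. The latter has positive prior mass. Also, $N\exp(-n_0\Psi)$ is integrable under the prior for some fixed $n_0$. Bounding $nK_n$ below by $(n-n_0)K_n+n_0\Psi$ shows that the posterior distribution is eventually proper, and that the posterior expectation of $N\mathbf 1_{\mathcal U^c}$ is $O(\exp(-nd))$.

Put $\mathbf t:=\sqrt n\boldsymbol\beta$. By a diagonal argument, there are product neighbourhoods $\mathcal U_n$ shrinking to $(\mathbf 0,\boldsymbol\eta^*)$ such that the posterior expectation of $(1+\|\mathbf t\|)\mathbf 1_{\mathcal U_n^c}$ tends to $0$ in probability. We let them shrink slowly enough that their radius in $\mathbf t$ tends to infinity.

We next expand the likelihood on $\mathcal U_n$. Let

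$$\boldsymbol\Delta_n(\boldsymbol\eta):=n^{-1/2}\sum_{i=1}^n\psi_{\boldsymbol\eta}(\varepsilon_i)\mathbf X_i.$$

The summands have mean zero for *every* $\boldsymbol\eta$. Near $\boldsymbol\eta^*$, they are bounded by a multiple of the square-integrable variable $(1+|\varepsilon|)\|\mathbf X\|$ and are continuous in $\boldsymbol\eta$. Their coordinates form VC-subgraph classes, because the subgraphs are given by polynomial inequalities of bounded degree. These classes are therefore Donsker (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.7). Hence $\boldsymbol\Delta_n(\boldsymbol\eta)=\boldsymbol\Delta_n(\boldsymbol\eta^*)+o_P(1)$ uniformly on $\mathcal U_n$.

Since $|\psi'_{\boldsymbol\eta}|\le2/\sigma^2$, the uniform law of large numbers shows that the Hessian of $K_n$ in $\boldsymbol\beta$ is $M\boldsymbol\Sigma+o_P(1)$ uniformly on $\mathcal U_n$. By Taylor's theorem, the posterior density of $\mathbf t$ given $\boldsymbol\eta$ and $\mathcal U_n$ is proportional to

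$$(1+o(1))\exp\left\{\mathbf t^T(\boldsymbol\Delta_n(\boldsymbol\eta^*)+o_P(1))-\tfrac12\mathbf t^T(M\boldsymbol\Sigma+o_P(1))\mathbf t\right\},$$

with uniform remainders. By dominated convergence, its distance in $L^1((1+\|\mathbf t\|)\,\mathrm d\mathbf t)$ from the PDF of

$$\mathcal N\big((M\boldsymbol\Sigma)^{-1}\boldsymbol\Delta_n(\boldsymbol\eta^*),(M\boldsymbol\Sigma)^{-1}\big)$$

tends to $0$ in probability, uniformly in $\boldsymbol\eta$. The same is then true of the marginal posterior density of $\mathbf t$. Finally, $\boldsymbol\Delta_n(\boldsymbol\eta^*)$ converges in distribution to $\mathcal N(\mathbf 0,I\boldsymbol\Sigma)$. This gives (a) and (b), which together imply (c). ∎

The next lemma describes what is gained by also minimizing over $\gamma$. Define

$$h(v):=\frac{v-1-\log v}{(v-1)^2}=\int_0^1\frac{t\,\mathrm dt}{1-t+tv},\qquad j:=\delta+\frac23\delta^2.$$

**Lemma 2.** *At fixed $(\mu,\tau)$, we have $2\,\partial K/\partial\gamma=\mathbb E[-\log W]-D(\gamma)$, where*

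$$0<D(\gamma)-\left(\frac{2\delta}{1-\delta}-\delta-\frac{\delta^2}2\right)<\frac{\delta^4}4. \tag{8}$$

*If $\Gamma=[\gamma_0,\infty]$, every pseudo-true value with finite degrees of freedom satisfies*

$$\gamma\,\mathbb E[(V-1)^2h(V)]>j. \tag{9}$$

*Proof of Lemma 2.* By (3), $D(\gamma)$ is the increment of the digamma function from $\gamma/2$ to $(\gamma+1)/2$. The recurrence and integral representation of that function give

$$D(\gamma)=\frac2\gamma-D(\gamma+1),\qquad D(\gamma+1)=\int_0^\infty\exp(-t/\delta)\,(1+\tanh(t/2))\,\mathrm dt.$$

The inequalities $t/2-t^3/24<\tanh(t/2)<t/2$ then give (8).

At the pseudo-true value, $\gamma$ can be increased, so $\partial K/\partial\gamma\ge0$. Using $\mathbb E V=1$ and (8),

$$\mathbb E[(V-1)^2h(V)]=\mathbb E[-\log V]\ge D(\gamma)+\log(1-\delta)>\delta^2+\sum_{k\ge3}\left(2-\frac1k\right)\delta^k\ge\delta^2+\frac{5\delta^3}{3(1-\delta)}.$$

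Multiplying by $\gamma=(1-\delta)/\delta$ proves (9). ∎

For symmetric errors, we can locate the pseudo-true values. For $s>0$, let

$$O_s:=\frac{s\varepsilon^2}{1+s\varepsilon^2},\qquad \delta(s):=\mathbb E[O_s],\qquad T(s):=\frac{\mathbb E[-\log(1-O_s)-O_s]}{\delta(s)^2}.$$

**Lemma 3.** *Let $\varepsilon$ be symmetric about $0$ with finite variance. Suppose that $\mathbb P(\varepsilon=0)=0$ and that $|\varepsilon|$ is not almost surely constant.*

**(a)** *Every pseudo-true value has $\mu^*=0$. If $\gamma^*<\infty$, then $s=\tau^{-2}$ is the unique solution of $\delta(s)=1/(\gamma^*+1)$.*

**(b)** *Let $\Gamma=[\gamma_0,\infty]$ and $\delta(s_0)\le1/(\gamma_0+1)$. Suppose that*

$$T(s)>\frac2{1-\delta(s)}-\frac12+\frac{\delta(s)^2}4\quad\text{for all }s\in(0,s_0]. \tag{10}$$

*Then every pseudo-true value has $\gamma^*<\infty$ and $\tau^{-2}\ge s_0$.*

*Proof of Lemma 3.* Let $\mu\ne0$ and $\tilde\tau^2:=\mu^2+\tau^2$. Then

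$$\{(\varepsilon-\mu)^2+\tau^2\}\{(\varepsilon+\mu)^2+\tau^2\}=(\varepsilon^2+\tilde\tau^2)^2-4\mu^2\varepsilon^2\ge\frac{\tau^2}{\tilde\tau^2}(\varepsilon^2+\tilde\tau^2)^2,$$

with strict inequality unless $|\varepsilon|=\tilde\tau$. By symmetry and (3), replacing $(\mu,\tau)$ by $(0,\tilde\tau)$ lowers $K$ by more than $\frac{\gamma-1}2\log(\tilde\tau/\tau)\ge0$. So $\mu^*=0$. The equation in (a) is the second equation of (4), and $\delta(s)$ is strictly increasing.

For (b), consider the path $\mu=0$, $\tau=s^{-1/2}$, $\gamma=1/\delta(s)-1$, on which $\partial K/\partial\tau=0$. For $s\le s_0$, (8) and (10) give $\partial K/\partial\gamma>0$. Hence $K$ strictly increases along the path as $s$ decreases from $s_0$ to $0$. Meanwhile $\sigma^2=\delta(s)/\{s(1-\delta(s))\}\to\mathbb E[\varepsilon^2]$, so the limit of $K$ is its minimum at $\gamma=\infty$. This excludes both $s<s_0$ and $\gamma=\infty$. ∎

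*Proof of Theorem 2.* Lemma 1 gives $\rho=z/m\le1/\kappa$ and, letting $q$ and $r$ decrease to $0$ in (5), $\mathrm{ARE}\ge\kappa^2$. Let $\varepsilon$ be a random sign plus independent centred uniform noise whose range shrinks to $0$. By Lemma 3(a), $\mu^*=0$ and $\sigma^*\to1$. Thus $q,r\to0$, and Lemma 1 gives $\mathrm{ARE}\to\kappa^2$ and $\rho\to1/\kappa$. This proves (a).

For (b), take $\varepsilon=S\zeta$, so that $\mu^*=0$, and define

$$F(l):=\mathbb E\left[\frac{\exp(l)\zeta^2}{1+\exp(l)\zeta^2}\right].$$

This is the distribution function of $\Lambda-\log\zeta^2$, where $\Lambda$ is an independent standard logistic variable. Convolution preserves log-concavity, so $F'$ is log-concave. Equivalently, $F'\circ F^{-1}$ is concave. Also, $\exp\circ F^{-1}$ is convex, because it is the inverse of the increasing concave function $s\mapsto F(\log s)$.

Let $G:=F(\log(S^2/\tau^2))=\mathbb E[1-W\mid S]$, which has mean $\delta$. Jensen's inequality gives

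$$\mathbb E[W(1-W)]=\mathbb E[F'(F^{-1}(G))]\le F'(F^{-1}(\delta)),$$

$$\mathbb E[U^2]=\mathbb E[\zeta^2]\,\mathbb E[\exp F^{-1}(G)]\ge\mathbb E[\zeta^2]\exp F^{-1}(\delta).$$

Both are equalities when $S$ is constant. By (7), a constant $S$ therefore minimizes both $q$ and $r$. The result follows from (6) and $\rho=z/m$. ∎

*Proof of Theorem 3.* **Result (a).** We may assume that $\gamma=\gamma^*$ is finite. We must show that (9) forces $(q,r)$ to be large enough in (5). To do so, we bound $h$ pointwise by simpler functions, a classical device for moment problems (Karlin and Studden, 1966). There are two cases.

*Case 1: $1\le\gamma\le2$, that is, $1/3\le\delta\le1/2$.* We first show that

$$h(v)\le C_0v^{-1/3},\qquad C_0:=(16/27)^{1/3}=0.8399\ldots. \tag{11}$$

With $v=t^3$, this says that $H(t):=C_0(1-t^3)^2/t+1-t^3+3\log t$ is non-negative. We have

$$H'(t)=\frac{1-t^3}{t^2}\left[3t-C_0(1+5t^3)\right].$$

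The bracket is concave, negative at $0.32$ and at $1$, and positive at $1/3$. So the minimum of $H$ is attained either at $t=1$, where $H=0$, or at the zero $t_1\in(0.32,1/3)$ of the bracket. On $[t_1,1/3]$, the bracket increases to a value below $0.0046$, so $H'<0.05$. Since $H(1/3)>0.0037$, we get $H(t_1)>0.0037-0.05\times0.014>0$. This proves (11).

By (9), (11) and Hölder's inequality, $j<C_0q^{2/3}r^{1/3}$, that is, $16q^2r>27j^3$. By (5), $L>1$ is equivalent to

$$(\kappa+2\delta q)^2(2-\kappa^2+4\delta r)>1.$$

By Hölder's inequality again, the cube root of the left side is at least

$$\{\kappa^2(2-\kappa^2)\}^{1/3}+(16\delta^3q^2r)^{1/3}>\{\kappa^2(2-\kappa^2)\}^{1/3}+3\delta j.$$

Since $1-3\delta j=\kappa(1+\delta)^2$, it suffices that $2-\kappa^2\ge\kappa(1+\delta)^6$. On $[1/3,1/2]$, the left side increases in $\delta$ and the right side decreases. At $\delta=1/3$, they equal $4131/2187$ and $4096/2187$. Hence $\mathrm{ARE}>1$.

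*Case 2: $\gamma>2$, that is, $0<\delta<1/3$.* Let $c:=1$ if $\gamma\le18$ and $c:=0.998$ otherwise. Consider

$$\mathcal C:=\left\{(q,r)\in[0,\infty)^2:\ 4\delta(1-\delta+r)-c\left[(\kappa+2\delta q)^{-2}-1\right]\ge0\right\}.$$

The function defining $\mathcal C$ is concave and strictly increasing in each argument. Thus $\mathcal C$ is convex. It contains every point with $q\ge1$, and for $q<1$ membership means $L(q,r)\ge c$. It suffices to write our pair $(q,r)$ as $\lambda$ times a point of $\mathcal C$, with $\lambda>1$.

The integral formula for $h$ shows that $h(v)$ is concave in $1/v$. Its tangent at $v=\theta$ gives $h(v)\le a_\theta+b_\theta/v$, where

$$b_\theta=\frac{\theta(1-2\theta h(\theta))}{1-\theta},\qquad a_\theta=h(\theta)-\frac{b_\theta}\theta,$$

with limits taken at $\theta=1$. By (9),

$$a_\theta q+b_\theta r>j. \tag{12}$$

We use five tangents. The decimals below are rounded up, so (12) remains valid.

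| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\theta$ | $1/10$ | $1/4$ | $1/2$ | $3/5$ | $1$ |
| $a_\theta$ | 1.0053 | 0.5520 | 0.3178 | 0.2707 | $1/6$ |
| $b_\theta$ | 0.0727 | 0.1449 | 0.2275 | 0.2533 | $1/3$ |

Consider the broken line through

$$P_0=(0,13.5),\quad P_1=(0.68,4.3),\quad P_2=(1.03,2.95),$$
$$P_3=(1.36,2.49),\quad P_4=(1.66,2.17),\quad P_5=(6,0).$$

Substitution shows that both endpoints $(Q,R)$ of the segment $P_{k-1}P_k$ satisfy $a_\theta Q+b_\theta R\le1$ for the $k$th tangent. The ray from the origin through $(q,r)$ meets one of these segments. By (12), $(q,r)=\lambda jP$ for some $\lambda>1$ and some $P$ on the broken line. By convexity, it remains to check that $jP_k\in\mathcal C$ for $k=0,\dots,5$.

For $P_0$, the inequality $L\ge1$ reduces to

$$13.5\left(1+\tfrac23\delta\right)\ge\left(1+\frac1{1-2\delta}\right)^2.$$

The right side is convex in $\delta$, and the inequality holds at $\delta=0$ and at $\delta=1/3$. It therefore holds in between.

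For any other vertex $(Q,R)$, put $q=jQ$. We may assume that $q<1$. Expanding two geometric series and using $j\le11\delta/9$,

$$\begin{aligned}
\frac{m^2}{z(1-\delta z)}&=\frac1z+\frac\delta{1-\delta z}-4\delta\\
&\ge1+q+q^2-3\delta+\delta^2z+\delta^3z^2\\
&\ge1+(Q-3)\delta+\left(1+\tfrac23Q+Q^2\right)\delta^2+\left(\tfrac43Q^2-\tfrac{11}9Q+z^2\right)\delta^3.
\end{aligned}$$

The last bracket is positive when $Q\ge1$. It is also positive when $Q=0.68$, since then $z>0.7$. Therefore

$$\begin{aligned}
L(jQ,jR)&\ge\left[1+(R-1)\delta+\tfrac23R\delta^2\right]\left[1+(Q-3)\delta+\left(1+\tfrac23Q+Q^2\right)\delta^2\right]\\
&\ge1+c_1\delta+c_2\delta^2+c_3\delta^3+c_4\delta^4,
\end{aligned}$$

where the coefficients, rounded down, are as follows.

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|
| $P_1$ | $0.98$ | $-2.874$ | $-0.33$ | $5.49$ |
| $P_2$ | $-0.02$ | $0.87$ | $1.48$ | $5.40$ |
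| $P_3$ | $-0.15$ | $2.97$ | $2.87$ | $6.23$ |
| $P_4$ | $-0.17$ | $4.74$ | $3.75$ | $7.03$ |
| $P_5$ | $2$ | $38$ | $-41$ | $0$ |

For $P_1$, we have $c_3\delta+c_4\delta^2\ge-0.005$, so the polynomial is at least $1+\delta(0.98-2.88\delta)>1$. For $P_5$, it exceeds $1$ because $41\delta<38$. For $P_2$, $P_3$ and $P_4$, it is at least

$$1+c_1\delta+c_2\delta^2\ge1-\frac{c_1^2}{4c_2}>0.998.$$

In these three rows $|c_1|/c_2<1/19$, so the polynomial exceeds $1$ when $\delta\ge1/19$, that is, when $\gamma\le18$. Every $jP_k$ thus belongs to $\mathcal C$, and (a) is proved.

**Result (b).** If $g$ is normal, then $\gamma^*=\infty$ and $\mathrm{ARE}=1$. Otherwise, write $\varepsilon=SZ$ with $Z$ standard normal and $S$ not constant. Then $\mathbb E[\varepsilon^4]>3(\mathbb E[\varepsilon^2])^2$, where the left side may be infinite. Since $O_s/s\uparrow\varepsilon^2$ as $s\downarrow0$ and $T(s)\ge\mathbb E[O_s^2]/(2\delta(s)^2)$, we have $\liminf_{s\downarrow0}T(s)>3/2$. Lemma 3 gives $\mu^*=0$ and $\gamma^*<\infty$. By (a), we may assume that $\delta<1/19$.

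Gaussian integration by parts in $Z$ gives $\mathbb E[W(Z^2-1)]=-2\mathbb E[W(1-W)]$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(W)\ge2(\mathbb E[W(1-W)])^2$. Since $\operatorname{Var}(W)=\delta(1-\delta)q$, (7) turns this into

$$\frac q{(1-q)^2}\ge2\delta(1-\delta).$$

Because $1+5\delta\le(1-\delta)(1+3\delta)^2$, it follows that $q\ge q_0:=2\delta/(1+5\delta)$. Also, $q+2r>6j$ by (12) with $\theta=1$. Thus $(q,r)$ dominates, coordinate by coordinate, a point of the segment joining $(6j,0)$ to $(q_0,r_0)$, where

$$r_0:=3j-\frac{q_0}2=2\delta+2\delta^2+\frac{5\delta^2}{1+5\delta}\ge2\delta+5.9\delta^2.$$

The set $\{L_0>1\}$ is convex, because $z\mapsto z/(1-2\delta z)^2$ is convex on $[0,1]$. It contains $(6j,0)$ by the calculation for $P_5$. At $q=q_0$, we have $1/z\ge1+2\delta-6\delta^2$ and $z\ge1-2\delta$, so

$$\frac{m^2}z=\frac1z-4\delta+4\delta^2z\ge1-2\delta-2.5\delta^2.$$

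Consequently,

$$L_0(q_0,r_0)\ge(1+2\delta+7.9\delta^2)(1-2\delta-2.5\delta^2)=1+\delta^2(1.4-20.8\delta-19.75\delta^2)>1.$$

Hence $\mathrm{ARE}=L_0(q,r)>1$.

**Result (c).** We begin with a symmetric discrete error for which $\varepsilon^2=1$ with probability $0.998$ and $\varepsilon^2=50$ with probability $0.002$. Let

$$w_1:=\frac1{1+s},\qquad w_2:=\frac1{1+50s},\qquad \ell:=\frac{w_2}{w_1},\qquad s_0:=0.01488.$$

Along the path in the proof of Lemma 3, (2) becomes

$$\mathrm{ARE}(s)=1.098\,\frac{A(s)^2}{B(s)},\qquad A:=0.998(2w_1-1)+0.002\,\ell(2w_2-1),\qquad B:=0.998+0.1\ell^2.$$

Direct evaluation gives

$$\delta(s_0)=0.015485\ldots,\qquad T(s_0)>1.532,\qquad \mathrm{ARE}(s_0)=0.99894\ldots.$$

The right side of (10) increases in $s$ and is below $1.5316$ at $s_0$. To obtain (10), it therefore suffices to show that $T$ decreases on $(0,s_0]$.

Let $n_k:=\mathbb E[O_s^{k+1}]/\mathbb E[O_s^k]$. Using $-\log(1-o)-o\ge o^2/2+o^3/3$,

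$$s\,\frac{\mathrm d}{\mathrm ds}\log T=\frac{\mathbb E[O_s^2]}{\mathbb E[-\log(1-O_s)-O_s]}-2(1-n_1)\le\frac2{1+\frac23n_2}-2(1-n_1).$$

For $s\le s_0$, the two values $o_1<o_2$ of $O_s$ satisfy $29\le o_2/o_1\le50$. Hence

$$n_1\le\left(\frac1{29}+\frac{0.1}{1.098}\right)o_2\le0.13\,o_2,\qquad n_2\ge\frac{0.002\times29^2}{0.998+0.002\times29^2}\,o_2\ge0.6\,o_2.$$

As $(1-0.13o_2)(1+0.4o_2)>1$, the derivative is negative. By Lemma 3, every pseudo-true value lies on the path with $s\ge s_0$.

For $s\ge s_0$, we have $\ell\le0.582$ and $\ell'=-49w_2^2$. Thus

$$A'\le-1.996w_1^2+0.098w_2^2\le-1.9w_1^2,\qquad -B'=9.8\,\ell^3w_1^2\le1.94w_1^2.$$

As long as $\gamma\ge1$, we have $0<A\le1$, the positivity coming from Lemma 1. So $(\log\mathrm{ARE})'=2A'/A-B'/B<0$. At every pseudo-true value, therefore, $\mathrm{ARE}\le\mathrm{ARE}(s_0)<0.999$.

To obtain a PDF, add independent centred uniform noise to $\varepsilon$ and let its range shrink to $0$. By Lemma 3(a), the pseudo-true values have $\mu^*=0$ and $\sigma^*$ between the smallest and largest values of $|\varepsilon|$. They therefore stay in a compact set. On this set, $K$ and the expression (2) for ARE converge uniformly to their discrete counterparts. All limit points of pseudo-true values are thus pseudo-true for the discrete error, and $\mathrm{ARE}<0.999$ at each pseudo-true value once the noise is small enough.

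Fix such a PDF and one of its pseudo-true values $\boldsymbol\eta^*$. By (a), $\gamma^*>18$, so the PDF indexed by $\boldsymbol\eta^*$ has finite variance. Mix a small amount of that PDF into $g$. Since $K$ is linear in $g$, Gibbs' inequality makes $\boldsymbol\eta^*$ the unique pseudo-true value. By continuity in the mixing weight, $\mathrm{ARE}<0.999$ still holds. ∎
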